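\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=1.2in,right=1.2in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{define}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Two Markets Suffice for Discrete-Choice Models with Large Choice Sets and Independently Varying Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the utility coefficients of a discrete-choice model with a large choice set from only two markets. The joint distribution of the random utility errors is arbitrary and may differ between the markets. In exchange, the covariates are independent of the errors and across alternatives, and each alternative draws its covariates twice from its own unknown density, which is bounded above, and bounded below on a ball. The estimation error is of order $H^{1/3}$, where $H$ is the expected Herfindahl index divided by the squared responsiveness of demand. This rate is minimax optimal when $H$ is of order $1/k$ with $k$ alternatives. The main tool is a probabilistic form of cyclic monotonicity that holds on sparse projections of the data. It yields confidence sets that are valid in finite samples whenever covariates are exchangeable within known groups, given demand. Under the density conditions and bounds on the levels and slopes of demand, we also find the minimax rate for alternatives of comparable size, with any number of markets and with covariates that are dependent within known blocks of fixed size. The upper bounds lose an iterated-logarithm factor if the order of the rate is not known in advance.
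\end{abstract}

\section{Introduction}

Datasets with many alternatives often have few markets. The scanner data in \citet{cs}, for example, cover more than 3{,}000 alternatives and 15 markets. In this paper, we ask whether utility coefficients can be recovered from data of this shape without restricting the joint distribution of the random utility errors, and how many of the alternatives must be kept in order to do so.

Chiong and Shum compress the choice set by a random projection and then minimize violations of the {\em cyclic monotonicity} inequalities across markets. They show that the result approaches the set that the uncompressed inequalities would deliver. That set, however, need not be small. In their simulations it is an arc of length 1.79 with 100 alternatives and of length 2.39 with 5{,}000. We show below that in a logit example with a fixed number of markets it fills a hemisphere in the limit. Each inequality sums over all alternatives, and those that contradict a false parameter are outweighed by the rest.

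We use projection to obtain new inequalities. We pair observations whose covariates are exchangeable, such as one product in two markets, and keep only the pairs on which two candidate parameters disagree. Cyclic monotonicity can fail on such a subset, because shares also respond to the omitted alternatives. Nor can the pairs be treated as independent observations, because the pattern of substitution among them is unknown. Our starting point is that, when demand comes from a convex surplus function, the sign-flip test that ignores both problems is nevertheless valid.

This leads to four results.
\begin{enumerate}
\item If covariates are exchangeable within known groups, given demand, then every such projection gives a test of correct level in finite samples (Theorem \ref{t:exact}). No regularity of demand is needed.
\item Suppose that there are two markets, and that covariates are independent of the errors, independent across alternatives and i.i.d.\ across markets, with densities bounded above and bounded below on a ball. Then, for {\em every} pair of error distributions, our confidence set has radius of order $H^{1/3}$ (Theorem \ref{t:two}). Here $H$ is the expected Herfindahl index divided by the squared responsiveness of demand. Estimation is therefore consistent when markets become unconcentrated and demand continues to respond to utility.
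\item Suppose that we keep $N$ cells of $B$ alternatives each. Covariates may be dependent within a cell, but are independent across cells and identically distributed within groups of $m$ cells. Under the same density conditions, and bounds on the levels and slopes of demand that make the cells comparable in size, the radius is of order $\max\{N^{-1/2},(mN)^{-1/(B+2)}\}$ (Theorem \ref{t:general}). In particular, $k$ alternatives with i.i.d.\ covariates in a single market give the rate $k^{-1/2}$.
\item No estimator improves on the rate in 3, or on the rate in 2 when $H$ is of order $1/k$ with $k$ alternatives (Theorem \ref{t:lower}).
\end{enumerate}
The upper bounds use a tuning parameter set to the order of the rate. Without that knowledge they lose an iterated-logarithm factor. Alternatives that are not kept need not be observed, and their number enters none of the constants.

\subsection{Related Literature}

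Estimation from a subset of the alternatives goes back to \citet{mcfadden}, for logit errors, and \citet{fox}, under a rank-order property implied by exchangeable errors. \citet{sss} and \citet{pp} allow arbitrary correlation among the errors, and use a growing sample of individuals or markets. Our proof of Theorem \ref{t:two} borrows from Pakes and Porter the idea of ordering alternatives by their change in utility. Comparing one unit on two occasions is the idea of \citet{manski}, and the exchangeability condition is in the spirit of \citet{am}. The cube-root and square-root rates are familiar from maximum score and rank correlation with independent observations \citep{kp,han,sherman}. Here all the observations in a market compete with one another.

Asymptotics in the number of products were developed by \citet{blp} for parametric models. \citet{lst} and \citet{bch} work with mixed logit demand, the latter using permutations of cost shocks to recenter instruments. \citet{monardo} makes nonparametric estimation scale to many products by requiring demand to be invariant to their labels. We place the symmetry on the covariates instead. We know of no earlier result that gives consistency or minimax rates with a fixed number of markets and unrestricted dependence among the errors.

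The closest finite-sample method is that of \citet{ru}. For binary choice with conditionally independent error signs, they aggregate moment inequalities over regions where two parameters disagree, and use Rademacher critical values. \citet{caughey} show that randomization tests remain valid under one-sided null hypotheses when units do not interfere. Exact tests under interference, such as those of \citet{aei} and \citet{hlt}, use a known network. \citet{sah} obtain consistent estimates of average effects under unknown but limited interference. In Theorem \ref{t:exact} the interference is unknown and is restricted only by convexity. Its proof uses a supporting hyperplane, as do the standard concentration inequalities for convex functions \citep{blm}. Building an estimator from tests between points of a net follows \citet{lecam}.

Section 2 sets out the model. Section 3 introduces the projections, the estimator and its rates. Section 4 gives lower bounds, Section 5 discusses applications, and Section 6 concludes. Proofs are in the appendices.

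\section{Modeling Framework}

There are $n$ markets, each with alternatives $1,\dots,d$ and an outside option $0$. In market $i$, alternative $j$ gives utility $u_j+\epsilon_j$, where $u_j=X^{(i)}_j\beta$ and $u_0=0$. The parameter $\beta$ lies on the unit sphere $\mathbb S$ of $\R^b$, with $b\ge2$. The vector $(\epsilon_0,\dots,\epsilon_d)$ has an arbitrary distribution $F^{(i)}$, which absorbs any unobserved product quality in market $i$. Ties are broken by a fixed ordering. The social surplus function
\[
\G^{(i)}(u)=\int\Big[\max_j(u_j+\epsilon_j)-\max_j\epsilon_j\Big]\,dF^{(i)}(\epsilon)
\]
is finite and convex, and the vector of shares $p^{(i)}$ is a subgradient of it at $X^{(i)}\beta$. Shares computed from finitely many consumers, including zero shares, are covered by taking $F^{(i)}$ to be the empirical distribution of their errors.

A {\em cell} is an ordered set of $B$ alternatives in one market. The researcher keeps $N$ disjoint cells, divided into {\em strata} of $m\ge2$ cells each. Cell $c$ has covariates $X_c\in\R^{B\times b}$ and shares $p_c\in\R^B$, which we stack as $X$ and $p$. Let $\G$ be $\sum_i\G^{(i)}$, viewed as a function of the $NB$ retained utilities, with the other utilities held at their realized values. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

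\begin{assumption}[Convexity and exchangeability]\label{a:ex}
$\G$ is a possibly random convex function from $\R^{NB}$ to $\R$, and $p\in\partial\G(X\beta)$. The joint law of $(\G,X)$ is unchanged when the matrices $X_c$ are permuted within strata and $\G$ is left as it is.
\end{assumption}

There are two leading cases, both with covariates independent of the errors. With {\em brand strata}, a stratum is one block of alternatives in all $n$ markets, so $m=n$. Blocks draw their covariates independently, each i.i.d.\ across markets from its own distribution. With {\em market strata}, a stratum consists of the retained cells of one market, whose covariates are i.i.d.\ given a market effect. Each of the three simulation designs of \citet{cs} falls under one of these cases, with $B=1$. In general their assumptions and ours are not nested. They allow any dependence among the covariates, but require the same error distribution in every market.

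\subsection{Inequalities for Estimation}

When all markets have the same error distribution, cyclic monotonicity says that $\gamma=\beta$ satisfies
\begin{equation}\label{cm}
\sum_{l=1}^{L}\big(X^{(i_{l+1})}\gamma-X^{(i_l)}\gamma\big)\cdot p^{(i_l)}\le0
\end{equation}
for every cycle of distinct markets $i_1,\dots,i_L$, with $i_{L+1}=i_1$. With many alternatives, these inequalities can say very little.

\begin{proposition}\label{p:half}
Fix $n\ge2$. Let demand be multinomial logit, and let the $X^{(i)}_j$ be i.i.d.\ from a fixed distribution with bounded support and nonsingular covariance. There is a vector $\nu\ne0$ such that, for each $a>0$, with probability tending to one as $d\to\infty$, every $\gamma\in\mathbb S$ with $\nu\cdot\gamma\ge a$ satisfies all the inequalities \eqref{cm}.
\end{proposition}

\citet{ct} find a similar loss of content in revealed preference tests with many goods.

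\section{Paired Projection}

\begin{define}[Pairing]
List the covariate matrices of each stratum in lexicographic order, breaking ties at random. A {\em pairing} is a rule that sees only these lists and selects disjoint ordered pairs of entries, with both entries of a pair taken from the same list. If the entries of pair $e$ belong to cells $c$ and $c'$, in that order, put $\Delta_e=X_c-X_{c'}$ and $y_e=p_c-p_{c'}$. For $\gamma\in\R^b$, put
\[
t_e(\gamma)=(\Delta_e\gamma)\cdot y_e,\qquad T(\gamma)=\sum_e t_e(\gamma),\qquad V(\gamma)=\sum_e t_e(\gamma)^2 .
\]
\end{define}

Thus $T(\gamma)=(RX\gamma)\cdot(Rp)$, where the projection matrix $R$ has one entry $+1$ and one entry $-1$ in each row. If $n=2$ and every alternative is paired with itself, then $T(\gamma)\ge0$ is inequality \eqref{cm}. For other pairings $T(\beta)$ can be negative, but it is unlikely to be very negative.

\begin{theorem}[Projected cyclic monotonicity]\label{t:exact}
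Suppose that Assumption \ref{a:ex} holds, and fix any pairing. Let
\[
\pi(\gamma)=\Pr\nolimits_\zeta\Big(\sum_e\zeta_et_e(\gamma)\le T(\gamma)\Big),
\]
where the $\zeta_e$ are independent uniform signs and the data are held fixed. Then $\Pr(\pi(\beta)\le\alpha)\le\alpha$ for every $\alpha\in[0,1]$. In particular,
\[
\Pr\Big(T(\beta)<-t\sqrt{V(\beta)}\Big)\le e^{-t^2/2}\qquad\text{for every }t>0 .
\]
\end{theorem}

The intuition is as follows. If we knew $\G$, we could rank the realized surplus among the values obtained by swapping covariates within pairs, and this rank would be a valid $p$-value. The observed shares give a supporting hyperplane of $\G$. Replacing $\G$ by that hyperplane can only raise the rank, and the result is $\pi(\beta)$.

\subsection{Paired Projection Estimator}

Let $\tau\in\R^B$ be the unit vector in the direction $(1,2,\dots,B)$. Fix a level $\alpha\in(0,1)$, a tolerance $0<\eta\le\tau_1/(16\sqrt b)$, and an integer $\ell_0\ge0$. For distinct $g,g'\in\mathbb S$, write $h=\|g-g'\|$ and define the window
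\[
W(g,g')=\big\{\Delta\in\R^{B\times b}:\ \|\Delta\|\le3,\ \ \|\Delta g-h\tau\|\le\eta h,\ \ \|\Delta g'+h\tau\|\le\eta h\big\}.
\]
It consists of covariate changes to which $g$ and $g'$ assign nearly opposite changes in utility. Join two entries of a stratum's list if their difference lies in $\pm W(g,g')$. Choose a maximum matching of this graph by a fixed rule, and order each pair so that $\Delta_e\in W(g,g')$. This is a pairing. Denote its statistics by $T_{g,g'}$ and $V_{g,g'}$.

For each integer $\ell\ge0$, fix a maximal subset $\Gamma_\ell$ of $\mathbb S$ whose points are at least $\eta2^{-\ell-1}$ apart. Let $g_\ell(\gamma)$ be a point of $\Gamma_\ell$ nearest to $\gamma$. Call $g,g'\in\Gamma_\ell$ {\em neighbors} if $2^{-\ell-1}\le\|g-g'\|\le3\cdot2^{-\ell}$. By comparing volumes, each point has at most $(13/\eta)^b$ neighbors. Define the critical values $z_\ell>0$ by
\[
z_\ell^2=2\log\big[3(13/\eta)^b(1+|\ell-\ell_0|)^2/\alpha\big].
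\]

\begin{define}[Paired projection estimator]
$\hat\Theta$ is the set of $\gamma\in\mathbb S$ such that
\[
T_{g,g'}(\gamma)\ge-z_\ell\sqrt{V_{g,g'}(\gamma)}
\]
for every $\ell\ge0$ and every neighbor $g'$ of $g=g_\ell(\gamma)$. The point estimator $\hat\beta$ is any element of $\hat\Theta$, or any unit vector if $\hat\Theta$ is empty.
\end{define}

A pair is used at scale $\ell$ only if $\|\Delta_e\gamma\|$ is of order $2^{-\ell}$, so checking a given $\gamma$ involves finitely many scales. Since $\sum_\ell(1+|\ell-\ell_0|)^{-2}<3$, Theorem \ref{t:exact} and a union bound give the following.

\begin{corollary}\label{c:cover}
Under Assumption \ref{a:ex}, $\Pr(\beta\in\hat\Theta)\ge1-\alpha$.
\end{corollary}

\subsection{Convergence}

For $\hat\Theta$ to be small, the covariates must vary. Fix a constant $\Lambda\ge1$.

\begin{assumption}[Covariates]\label{a:design}
The $X_c$ are independent, and identically distributed within each stratum. The density $f_c$ of $X_c$ is at most $\Lambda$ everywhere, and at least $1/\Lambda$ on a ball of radius $6\sqrt B$ with some center $\mu_c$.
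\end{assumption}

The densities and centers are unknown, and the radius is a choice of units. To state the rates, put
\[
\rho(r)=r\sqrt{\log\big(2+|\ell_0-\log_2(1/r)|\big)} .
\]
If $2^{-\ell_0}$ is within a fixed factor of $r$, then $\rho(r)=O(r)$. The default $\ell_0=0$ gives $\rho(r)=O(r\sqrt{\log\log(1/r)})$ as $r\to0$.

The first result puts no restriction on the errors. We treat the error distributions and the discarded utilities as nonrandom. If they are random and independent of $X$, the result applies conditionally on them. Let $P_c$ be the total share of cell $c$. Let $\bar P_c(v)$ be its expectation when the utilities in $c$ are set to $v\in\R^B$ and the other cells' covariates remain random. With $\one=(1,\dots,1)$, define
\[
\delta=\sum_c\big[\bar P_c(\mu_c\beta+\one)-\bar P_c(\mu_c\beta-\one)\big],
\qquad H=\frac{\E\sum_cP_c^2}{\delta^2}.
\]
The numerator of $H$ is the expected Herfindahl index of the retained cells, and $\delta$ measures how much their demand responds to utility.

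\begin{theorem}[Two markets, arbitrary errors]\label{t:two}
Let $n=2$, and keep $k$ blocks of $B$ alternatives as brand strata. Let $F^{(1)}$ and $F^{(2)}$ be any error distributions. Suppose that Assumption \ref{a:design} holds and that $\delta>0$, and put $r=H^{1/(B+2)}$. Then, with probability at least $1-\alpha$, every $\gamma\in\hat\Theta$ satisfies
\begin{equation}\label{radius}
\|\gamma-\beta\|\le K\rho(r),
\end{equation}
where $K$ depends only on $(\alpha,\eta,b,B,\Lambda)$.
\end{theorem}

By Corollary \ref{c:cover}, $\|\hat\beta-\beta\|\le K\rho(r)$ with probability at least $1-2\alpha$. The errors may be discrete or perfectly correlated. As a benchmark, in a logit model with $B=1$ and bounded utilities, $H$ is of order $1/k$ whatever the value of $d$, and the rate is $k^{-1/3}$.

The second result covers all strata and does not require a random utility model. It uses bounds on the derivatives of $\G$ instead. Let $\U$ be the set of $u\in\R^{NB}$ such that each $u_c$ is at distance less than one from the convex hull of the support of $X_c\beta$.

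\begin{assumption}[Levels and slopes]\label{a:slope}
There are constants $0\le\kappa_c\le w_c$ with $\Lambda\sum_c\kappa_c\ge\sum_cw_c>0$ such that, almost surely, $\G$ is twice continuously differentiable on $\U$, and on $\U$:
(i) $0\le\partial_j\G\le w_c$ and $\partial^2_{jj}\G\le w_c$ for each alternative $j$ of cell $c$;
(ii) for distinct cells $c,c'$ of a stratum, the second derivative of $\G$ along the vector equal to $\tau$ on $c$, $-\tau$ on $c'$ and $0$ elsewhere is at least $\kappa_c+\kappa_{c'}$.
\end{assumption}

This assumption is meant for bounded utilities. In a random utility model, (ii) follows from lower bounds on own slopes. The Hessian $A$ then has nonpositive off-diagonal entries and nonnegative row sums $a_j$, so $x^\top Ax=\sum_{j<l}|A_{jl}|(x_j-x_l)^2+\sum_ja_jx_j^2$. For the vector in (ii), this is at least $\tau_1^2(A_{jj}+A_{ll})/2$ for any $j\in c$ and $l\in c'$.

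\begin{theorem}[General strata]\label{t:general}
Suppose that Assumptions \ref{a:ex}--\ref{a:slope} hold, and that $\eta\le\eta_0$ for a constant $\eta_0(b,B,\Lambda)>0$. Put
\[
H_w=\frac{\sum_cw_c^2}{(\sum_cw_c)^2},\qquad r=\max\Big\{H_w^{1/2},\ (H_w/m)^{1/(B+2)}\Big\}.
\]
Then, with probability at least $1-\alpha$, every $\gamma\in\hat\Theta$ satisfies \eqref{radius}, with $K$ depending only on $(\alpha,\eta,b,B,\Lambda)$.
\end{theorem}

If the $w_c$ are comparable, $H_w$ is of order $1/N$. Take $B=1$ and keep $k$ alternatives per market. A single market stratum then gives the rate $k^{-1/2}$. Brand strata give $\max\{(nk)^{-1/2},(n^2k)^{-1/3}\}$.

\section{Lower Bounds}

\begin{theorem}[Optimality]\label{t:lower}
There are constants $\Lambda_0$ and $C$, depending only on $(b,B)$, such that for $\Lambda\ge\Lambda_0$ every estimator $\tilde\beta$ satisfies
\[
\sup\ \Pr\big(\|\tilde\beta-\beta\|\ge r/C\big)\ge2/5
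\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $B=1$, $k\ge C$ and $r=k^{-1/3}$. The supremum is over the models of Theorem \ref{t:two} with $H\le\Lambda/k$.
\item[(b)] The cells and strata are arbitrary, and $r=\max\{N^{-1/2},(mN)^{-1/(B+2)}\}$. The supremum is over the models that satisfy Assumptions \ref{a:ex}--\ref{a:slope} with equal $w_c$. If $B=1$ or $m=2$, it may be restricted to random utility models.
\end{enumerate}
\end{theorem}

One might suspect that independent covariates would suffice for consistency as long as each share increases with its own utility. They do not, so the restrictions that utility maximization places on cross effects are essential.

\begin{proposition}\label{p:hat}
Let the $X^{(i)}_j$ be i.i.d.\ uniform on the ball of radius $6$ around the origin. For every $d$ and every integer $M\ge2$, there is a random demand function $p(\cdot)$ on $(-7,7)^d$ with
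\[
0\le p_j\le\frac1d,\qquad\frac{\partial p_j}{\partial u_j}=\frac1{14(M+1)d},
\]
and with the following property. If each market draws its own copy, independently of the other markets and of the covariates, then the laws of the data under any two values of $\beta$ are within total variation distance $n/M$.
\end{proposition}

\section{Applications: stores, bundles and endogenous prices}

{\bf Stores and brands.} In the application of \citet{cs}, the prices of one soft drink may move together across the stores of a chain. A cell should then contain that drink at all the stores. Coverage is unaffected by the size of the cell, but the rates become slow when $B$ is large. The exponent is governed by the number of alternatives whose covariates move together, and not by the number whose errors are correlated.

{\bf Bundles.} Suppose that consumers choose a subset $S$ of $d$ items, with utility $\sum_{j\in S}X_j\beta+\epsilon_S$ and arbitrary shocks to the $2^d$ bundles. The surplus is convex in the item utilities, and the item purchase rates form a subgradient. Theorem \ref{t:exact} therefore applies to item-level data with exchangeable covariates, and Theorem \ref{t:general} applies under its further assumptions.

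{\bf Endogenous prices.} Suppose that one retailer in each market sets the price vector $\mathsf p\in\R^d$. Shares are $D(Z\vartheta-a\mathsf p)$, where $a>0$ and $D$ is an arbitrary market-specific function that absorbs unobserved quality. The retailer maximizes $(\mathsf p-\mathsf c)\cdot D-\mathcal C(D)$, where $\mathsf c$ is a vector of observed wholesale costs and $\mathcal C$ is an arbitrary unobserved cost function. Put $X=(Z,\mathsf c)$ and $\beta=(\vartheta,-a)$, normalized to unit length. After the change of variable $v=Z\vartheta-a\mathsf p$, maximized profit times $a$ is the value at $u=X\beta$ of
\[
\sup_v\big\{(u-v)\cdot D(v)-a\,\mathcal C(D(v))\big\}.
\]
This is a convex function of $u$, and the shares at the optimal prices are a subgradient. Hence Assumption \ref{a:ex} holds if the retained $X_c$ are exchangeable within strata, given the functions $D$ and $\mathcal C$ and the discarded covariates. In that case $\hat\Theta$ is a valid confidence set for $\beta$, and so gives one for the willingness to pay $\vartheta/a$, although prices depend on unobserved quality. Theorem \ref{t:general} gives its radius if Assumptions \ref{a:design} and \ref{a:slope} also hold.

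\section{Conclusion}

When covariates vary independently across alternatives, a large choice set can take the place of a large number of markets. Projections chosen from the unordered covariates turn cyclic monotonicity into a family of valid tests. In unconcentrated markets with responsive demand, these tests locate the coefficients from two markets, whatever the dependence among the errors.

Three questions remain open. Our cells must be known in advance. The argument for endogenous prices does not extend to competing price setters. Finally, for $B\ge2$ we have proved that the exponent $1/(B+2)$ is optimal in the class of Theorem \ref{t:general}, but not in the class of Theorem \ref{t:two}.

\appendix

\section{Proof of Theorem \ref{t:exact}}\label{app:exact}

By Assumption \ref{a:ex}, given $\G$ and the sorted lists, the assignment of entries to cells is uniform and independent across strata. Let $\F$ record $\G$, the lists, the cell holding each unpaired entry, and the set of two cells holding each pair. Name those two cells $c_e,c'_e$ according to a fixed ordering of all cells. Let $\sigma_e=1$ if $c_e$ holds the first entry of $e$, and $\sigma_e=-1$ otherwise. Given $\F$, the $\sigma_e$ are independent uniform signs.

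For $x\in\R^B$, let $J_ex\in\R^{NB}$ equal $x$ on $c_e$, $-x$ on $c'_e$ and $0$ elsewhere. Let $\bar u$ be obtained from $X\beta$ by replacing the utilities of both cells of each pair by their average. Then $\bar u$ is $\F$-measurable. Define
\[
\Psi_\gamma(\sigma)=\G\Big(\bar u+\tfrac12\sum_e\sigma_eJ_e\Delta_e\gamma\Big).
\]
At the realized $\sigma$, the argument of $\G$ in $\Psi_\beta(\sigma)$ is $X\beta$, and $p\cdot\sigma_eJ_e\Delta_e\gamma=t_e(\gamma)$. The subgradient inequality gives, for every sign vector $\sigma'$,
\[
\Psi_\beta(\sigma')-\Psi_\beta(\sigma)\ge\tfrac12\sum_e(\sigma'_e\sigma_e-1)\,t_e(\beta).
\]
So $\Psi_\beta(\sigma')\le\Psi_\beta(\sigma)$ implies $\sum_e\sigma'_e\sigma_et_e(\beta)\le T(\beta)$. Hence $\pi(\beta)$ is at least the fraction of sign vectors $\sigma'$ with $\Psi_\beta(\sigma')\le\Psi_\beta(\sigma)$. Given $\F$, the function $\Psi_\beta$ is fixed and $\sigma$ is uniform, so this fraction is at most $\alpha$ with probability at most $\alpha$. Finally, if $T(\beta)<-t\sqrt{V(\beta)}$, then $V(\beta)>0$ and Hoeffding's inequality gives $\pi(\beta)\le e^{-t^2/2}$. \qed

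\section{Proofs of Theorems \ref{t:two} and \ref{t:general}}

Here $C$ denotes positive constants that depend only on $(\alpha,\eta,b,B,\Lambda)$. We use the Efron--Stein inequality \citep[Theorem 3.1]{blm} in two forms. If $Z$ is a square-integrable function of independent variables, then $\Var Z\le\frac12\sum_i\E(Z-Z'_i)^2$, where $Z'_i$ is obtained by redrawing the $i$th variable. Also $\Var Z\le\sum_i\E(Z-Z_i)^2$, where $Z_i$ is any function of the variables other than the $i$th.

Call $(g,g',\gamma)\in\mathbb S\times\mathbb S\times\R^b$ {\em admissible} if $h=\|g-g'\|\ge r$, $\|\beta-g'\|\le\eta h$ and $\|\gamma-g\|\le\sqrt b\,\eta h$. Write $W=W(g,g')$ and $\bar\eta=4\sqrt b\,\eta\le\tau_1/4$. For $\Delta\in W$ we have $\|\Delta\|\le3$, and therefore
\begin{equation}\label{opp}
\|\Delta\gamma-h\tau\|\le\bar\eta h,\qquad\|\Delta\beta+h\tau\|\le\bar\eta h .
\end{equation}
In particular $\|\Delta\gamma\|,\|\Delta\beta\|\le2h$. The sets $W$ and $-W$ are disjoint.

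The volume $\omega$ of $W$ satisfies
\begin{equation}\label{vol}
h^B/C\le\omega\le C .
\end{equation}
For the lower bound, $\Delta_0=2\tau(g-g')^\top/h$ has norm $2$ and satisfies $\Delta_0g=h\tau=-\Delta_0g'$. So $W$ contains every $\Delta_0+xg^\top+E$ with $\|x\|\le\eta h/2$, $Eg=0$ and $\|E\|\le\eta/2$.

\begin{lemma}\label{l:net}
Suppose that for each $(g,g')$ there is a number $S>0$ such that, for every admissible $(g,g',\gamma)$, the pairing defined by $W(g,g')$ satisfies
\begin{equation}\label{goal}
\Pr\big(T(\gamma)>-S\big)\le C(r/h)^2,\qquad h^2\,\E\sum_e\|y_e\|^2\le CS^2(r/h)^2 .
\end{equation}
Then \eqref{radius} holds for all $\gamma\in\hat\Theta$ with probability at least $1-\alpha$.
\end{lemma}

\begin{proof}
Fix $(g,g')$ with $h\ge r$ and $\|\beta-g'\|\le\eta h$. The ball of radius $\eta h$ around $g$ lies in the convex hull of the $2b$ points at distance $\sqrt b\,\eta h$ from $g$ along the coordinate axes. The function $T$ is linear, and $V\le4h^2\sum_e\|y_e\|^2$ on the ball. Let $z\ge1$. By \eqref{goal} and Markov's inequality, outside an event of probability $Cz^2(r/h)^2$ we have $T\le-S<-z\sqrt V$ on the whole ball.

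Let $K\ge5$, and let $\gamma\in\mathbb S$ satisfy $\|\gamma-\beta\|>K\rho(r)$. Choose $\ell\ge0$ with $2^{-\ell}<\|\gamma-\beta\|\le2^{1-\ell}$, and put $s_\ell=2^{-\ell}/r$. Then $s_\ell>K\rho(r)/(2r)\ge2$. The points $g=g_\ell(\gamma)$ and $g'=g_\ell(\beta)$ are neighbors, $h\ge2^{-\ell-1}\ge r$, and both $\|\gamma-g\|$ and $\|\beta-g'\|$ are at most $\eta h$. For each $\ell$, the point $g'$ is fixed and there are at most $(13/\eta)^b$ choices of $g$.

Since $1+|\ell-\ell_0|\le(1+|\ell_0-\log_2(1/r)|)(1+\log_2s_\ell)$, we have $z_\ell^2\le C(\rho(r)^2/r^2+s_\ell)$. So the probability that some such $\gamma$ belongs to $\hat\Theta$ is at most
\[
C\sum_{\ell:\ s_\ell>K\rho(r)/(2r)}\frac{\rho(r)^2/r^2+s_\ell}{s_\ell^2}\le\frac CK .
\]
This is at most $\alpha$ for large $K$.
\end{proof}

{\bf Proof of Theorem \ref{t:two}.} Fix an admissible triple. We verify \eqref{goal}.

{\em Variance.} Let $X_s^i$, $p_s^i$ and $P_s^i$ refer to block $s$ in market $i$. Put $\phi(\Delta)=\Delta\gamma$ if $\Delta\in\pm W$, and $\phi(\Delta)=0$ otherwise. Then $T(\gamma)=T_1+T_2$, where
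\[
T_1=\sum_s\phi(X_s^1-X_s^2)\cdot p_s^1
\]
and $T_2$ is the same with the markets exchanged. Condition on the covariates of market 1. The $p^1_s$ are then fixed, the summands are independent, and each block is paired with probability at most $2\Lambda\omega$. So the conditional variance of $T_1$ is at most $Ch^2\omega\sum_s(P_s^1)^2$.

The conditional mean is $\sum_s\bar\phi_s(X_s^1)\cdot p_s^1$, for functions $\bar\phi_s$ with $\|\bar\phi_s\|\le4\Lambda\omega h$. This is the average over consumers of a number attached to the chosen alternative, the number being zero for options that are not retained. Redrawing $X_s^1$ changes that number only for consumers who choose from block $s$ before or after the redraw. The conditional mean therefore changes by at most $8\Lambda\omega h$ times the sum of the old and new values of $P_s^1$. By the Efron--Stein inequality, its variance is at most $Ch^2\omega^2\,\E\sum_s(P_s^1)^2$. The same bounds hold for $T_2$, and the same conditioning bounds $\E\sum_e\|y_e\|^2$. We obtain
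\begin{equation}\label{var2}
\Var T(\gamma)\le Ch^2\omega\delta^2H,\qquad\E\sum_e\|y_e\|^2\le C\omega\delta^2H .
\end{equation}

{\em Mean.} Let $\bar p_c(v)$ be the expected share vector of cell $c$ when its utilities are set to $v$. The two cells of a stratum have the same density and $\phi$ is odd, so
\begin{equation}\label{mean2}
\E T(\gamma)=\sum_c\int_W\!\int f_c(x)f_c(x+\Delta)\ \Delta\gamma\cdot\big[\bar p_c(x\beta+\Delta\beta)-\bar p_c(x\beta)\big]\,dx\,d\Delta .
\end{equation}
Label the alternatives of $c$ by $1,\dots,B$ and all other options by $0$, and set $(\Delta\gamma)_0=(\Delta\beta)_0=0$. Put $h'=\tau_1h/2\le1$. By \eqref{opp}, as $j$ runs from $0$ to $B$, $(\Delta\gamma)_j$ rises by at least $h'$ at each step and $(\Delta\beta)_j$ falls by at least $h'$ at each step.

Suppose that a consumer moves from label $j$ to label $l\ne j$ when the utilities in $c$ change by $\Delta\beta$. Optimality of both choices gives $(\Delta\beta)_l\ge(\Delta\beta)_j$. Hence $l<j$ and $(\Delta\gamma)_l-(\Delta\gamma)_j\le-h'$. The mass of consumers who change label is at least the fall in the cell's total share, and $\bar P_c$ is nondecreasing in each coordinate. Therefore
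\[
\Delta\gamma\cdot\big[\bar p_c(x\beta+\Delta\beta)-\bar p_c(x\beta)\big]\le-h'\big[\bar P_c(x\beta)-\bar P_c(x\beta-h'\one)\big]\le0 .
\]
We may thus restrict \eqref{mean2} to $x=\mu_c+v\beta^\top+E$ with $v\in[-2,2]^B$, $E\beta=0$ and $\|E\|\le1$. There both $x$ and $x+\Delta$ lie in the ball of Assumption \ref{a:design}, so
\[
\E T(\gamma)\le-\frac{h'\omega}{C}\sum_c\int_{[-2,2]^B}D_c(v)\,dv,\qquad D_c(v)=\bar P_c(\mu_c\beta+v)-\bar P_c(\mu_c\beta+v-h'\one).
\]
Let $I=\lceil3/h'\rceil$ and $v\in[1,2]^B$. The points $v-ih'\one$, for $0\le i<I$, lie in $[-2,2]^B$. By telescoping and monotonicity, $\sum_c\sum_{i<I}D_c(v-ih'\one)\ge\delta$. Integrating over $v\in[1,2]^B$ gives $\sum_c\int_{[-2,2]^B}D_c\ge\delta/I$.

Thus $\E T(\gamma)\le-2S$ with $S=h^2\omega\delta/C$. By \eqref{var2} and \eqref{vol}, both $\Var T(\gamma)/S^2$ and $h^2\E\sum_e\|y_e\|^2/S^2$ are at most $CH/(h^2\omega)\le C(r/h)^{B+2}$. Since $h\ge r$, Chebyshev's inequality gives \eqref{goal}. \qed

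For Theorem \ref{t:general} we need to know how much weight the matching covers.

\begin{lemma}\label{l:match}
Suppose that Assumption \ref{a:design} holds, and put $q=\min\{1,m\omega\}$. For constants $a_c\ge0$, let $Z$ be the sum of the $a_c$ over the paired cells. There is a constant $C_1$, depending on $(b,B,\Lambda)$ but not on $\eta$, such that
\[
\frac q{C_1}\sum_ca_c\le\E Z\le C_1q\sum_ca_c,\qquad\Var Z\le C_1q\sum_ca_c^2 .
\]
\end{lemma}

\begin{proof}
Let $M_s$ be the number of pairs in stratum $s$. Given the lists, the paired cells of $s$ form a simple random sample of size $2M_s$, independently across strata. So each cell of $s$ is paired with probability $2\E M_s/m$. A cell has an adjacent cell in the graph with probability at most $\min\{1,2\Lambda m\omega\}\le2\Lambda q$. This gives the upper bound on $\E Z$.

For the lower bound, form $\lfloor m/m'\rfloor$ disjoint groups of $m'=\min\{m,2+\lfloor1/(8\Lambda\omega)\rfloor\}$ cells in the stratum. Two given cells are adjacent with probability at least $c_0\omega/\Lambda^2$, where $c_0$ is the volume of the unit ball of $\R^{B\times b}$. Given their covariates, any third cell is adjacent to one of them with probability at most $4\Lambda\omega$. So their edge is isolated within the group with conditional probability at least $1/2$. Such edges form a matching, whence
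\[
\E M_s\ge\frac m{2m'}\cdot\frac{m'^2}4\cdot\frac{c_0\omega}{2\Lambda^2}.
\]
Since $m'\omega\ge q/(8\Lambda)$, the lower bound follows.

The inclusion indicators of a simple random sample are negatively correlated, so the expected conditional variance of $Z$ given the lists is at most $2\Lambda q\sum_ca_c^2$. The conditional mean is $2\sum_sM_s\bar a_s$, where $\bar a_s$ is the average of the $a_c$ in stratum $s$. Deleting a cell changes $M_s$ by at most one, and only if the cell has an adjacent cell. So $\Var M_s\le2\Lambda mq$ by the Efron--Stein inequality. The $M_s$ are independent and $m\bar a_s^2\le\sum_{c\in s}a_c^2$, which gives the variance bound.
\end{proof}

{\bf Proof of Theorem \ref{t:general}.} Fix an admissible triple, and use the notation of Appendix \ref{app:exact}. Write $w=\sum_cw_c$, $w_e=w_{c_e}+w_{c'_e}$ and $\kappa_e=\kappa_{c_e}+\kappa_{c'_e}$. The subgradient inequality at $X\beta$ gives
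\begin{equation}\label{key}
T(\gamma)\le-2Y,\qquad Y=\Psi_\beta(\sigma)-\Psi_{\beta+\gamma}(\sigma).
\end{equation}
By \eqref{opp}, $\|\Delta_e(\beta+\gamma)\|\le2\bar\eta h\le1$. So the arguments of $\G$ in both terms of $Y$ remain in $\U$ when each $\sigma_e$ ranges over $[-1,1]$.

Let $A$ be the Hessian of $\G$ at any point of $\U$, and put $|x|_A=(x^\top Ax)^{1/2}$, which is a seminorm. Assumption \ref{a:slope} gives $|J_ex|_A^2\le2Bw_e\|x\|^2$ and $|J_e\tau|_A^2\ge\kappa_e$. With \eqref{opp}, this yields
\[
|J_e\Delta_e\beta|_A^2\ge h^2\big(\tfrac12\kappa_e-2B\bar\eta^2w_e\big),\qquad|J_e\Delta_e(\beta+\gamma)|_A^2\le8B\bar\eta^2h^2w_e .
\]
We have $\frac12[\G(u+x)+\G(u-x)]-\G(u)=\frac12|x|_A^2$, with $A$ the Hessian at some point of the segment. Start from $\G(\bar u)$ and introduce the signs one at a time, for $\Psi_\beta$ and for $\Psi_{\beta+\gamma}$ separately. This gives
\[
\E[Y\mid\F]\ge\frac{h^2}8\sum_e\big(\tfrac12\kappa_e-10B\bar\eta^2w_e\big).
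\]
By Lemma \ref{l:match} and Chebyshev's inequality, outside an event of probability $CH_w/q$ we have $\sum_e\kappa_e\ge qw/(2C_1\Lambda)$ and $\sum_ew_e\le2C_1qw$. Choose $\eta_0$ so that $160B\bar\eta^2C_1^2\Lambda\le1$. Outside that event,
\[
\E[Y\mid\F]\ge S:=\frac{h^2qw}{64C_1\Lambda}.
\]

Flipping $\sigma_e$ changes each term of $Y$ by at most $2\sqrt B\,hw_e$. The Efron--Stein inequality and Lemma \ref{l:match}, with $a_c=w_c^2$, give $\E\Var(Y\mid\F)\le Ch^2q\sum_cw_c^2$. The same lemma gives $\E\sum_e\|y_e\|^2\le Cq\sum_cw_c^2$. Since $h\le2$, \eqref{key} and Chebyshev's inequality show that both $\Pr(T(\gamma)>-S)$ and $h^2\E\sum_e\|y_e\|^2/S^2$ are at most $CH_w/(h^2q)$.

The definition of $r$ says that $H_w=r^2\min\{1,mr^B\}$. By \eqref{vol} and $h\ge r$, we have $q\ge\min\{1,mr^B\}/C$. Hence $H_w/(h^2q)\le C(r/h)^2$, which proves \eqref{goal}. \qed

\section{Proof of Theorem \ref{t:lower}}

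Here constants depend only on $(b,B)$. We use three standard facts \citep[Chapter 2]{tsybakov}. The squared Hellinger distance $\int(\sqrt f-\sqrt{f'})^2$ is subadditive over products. Its square root bounds the total variation distance. And if the laws of the data under $\beta_0$ and $\beta_1$ are within total variation $1/10$, then under one of them any estimator errs by at least $\|\beta_0-\beta_1\|/2$ with probability at least $9/20$.

Discarded alternatives are given zero covariates and zero shares. A consumer who ``considers'' only certain options is one whose errors for all other options are sufficiently low. Put $\chi(t)=\cos(\pi t/2)$ for $|t|\le1$, and $\chi(t)=0$ otherwise.

{\bf Part (a).} Take orthonormal vectors $\beta_1,\beta_\perp$, let $0<\theta\le1/2$, and put $\beta_0=\beta_1\cos\theta+\beta_\perp\sin\theta$. For a covariate vector $x$, write $v=x\beta_1$ and $z=x\beta_\perp$. Independently for each alternative, draw the function
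\[
s(v)=\sum_{i\in\mathbb Z}\zeta_i\,\chi\Big(\frac v{200\theta}-i\Big),
\]
where the $\zeta_i$ are independent uniform signs. Then $|s|\le\sqrt2$, $\E s(v)=0$ and $\E s(v)^2=1$. The function $s$ has Lipschitz constant at most $\pi/(200\theta)$, and $s(v)$ and $s(v')$ are independent when $|v-v'|>400\theta$.

Under both hypotheses, the alternative's covariate density is $f(x)=f_0(x)(1+s(v)z/20)$, where $f_0$ is uniform on the ball of radius $6$ around the origin. It integrates to one by symmetry in $z$, and lies between $f_0/2$ and $3f_0/2$. Define
\[
Q_0(u)=\frac12+\frac u{100},\qquad Q_1(u)=\frac12+\frac{u\cos\theta+20s(u)\sin\theta}{100}.
\]
On $[-6,6]$, both take values in $[1/4,3/4]$ and have slope at least $1/200$.

Draw an independent uniform $U_c\in[0,1]$ for each cell. Under hypothesis $i\in\{0,1\}$, the parameter is $\beta_i$, and a mass $1/k$ of consumers considers only $c$ and the outside option, buying $c$ when $Q_i(u_c)\ge U_c$. Given the $s$ and the $U_c$, this is a model of Theorem \ref{t:two}. It has $\sum_cP_c^2\le2/k$, and
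\[
\delta=\frac1k\,\#\{c:\ Q_i(-1)<U_c\le Q_i(1)\}.
\]
Given the $s$, the $2k$ events counted here are independent and each has probability at least $1/100$. So, for large $k$, with probability at least $19/20$ we have $\delta\ge1/100$ and thus $H\le\Lambda_0/k$.

Now average over the $s$ and the $U_c$. The data for different alternatives are then i.i.d. Each alternative contributes two covariate vectors $x,x'$, whose joint law is the same under both hypotheses, and two binary outcomes. By construction,
\[
\E\big[f(x)Q_1(x\beta_1)\big]=f_0(x)Q_0(x\beta_0)=\E\big[f(x)Q_0(x\beta_0)\big].
\]
When $|v-v'|>400\theta$, the joint density factorizes across the two markets, so it is the same under both hypotheses. The complementary event has probability at most $C\theta$. On it, since $|Q_1(x\beta_1)-Q_0(x\beta_0)|\le\theta$, the four conditional outcome probabilities differ by at most $2\theta$ between the hypotheses, and each is at least $1/16$.

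So the squared Hellinger distance for the whole dataset is at most $Ck\theta^3$. Take $\theta$ to be a small multiple of $k^{-1/3}$. Removing the models with $\delta<1/100$ leaves an error probability of at least $9/20-1/20=2/5$.

{\bf Part (b).} Let the $X_c$ be i.i.d.\ uniform on the ball of radius $6\sqrt B$ around the origin, and let $\|\beta_0-\beta_1\|=\theta\le1$. Under hypothesis $i$, the parameter is $\beta_i$ and
\[
\G(u)=\lambda\sum_s\sum_{c\in s}\big[(C_2\one+\xi_c)\cdot u_c+\varphi_s^i(u_c)\big].
\]
Here $s$ runs over the strata, and the coordinates of the $\xi_c$ are i.i.d.\ with density $\chi^2$, independently of $X$. Let $A=(B+1)I_B-\one\one^\top$, whose eigenvalues lie in $[1,B+1]$, and put $\varphi_s^0(v)=\frac12v^\top Av$.

To define $\varphi^1_s$, put $v_c=X_c\beta_1$ and $a_c=AX_c(\beta_0-\beta_1)$, so that $\|a_c\|\le C\theta$. Call $c$ {\em isolated} if $\|v_c-v_{c'}\|>C_3\theta$ for every other cell $c'$ of its stratum. Let $\psi$ be a smooth function on $\R^B$ that equals one near the origin and is supported in the ball of radius $1/2$. Put
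\[
\varphi_s^1(v)=\varphi_s^0(v)+\sum_{c\in s\text{ isolated}}a_c\cdot(v-v_c)\ \psi\Big(\frac{v-v_c}{C_3\theta}\Big).
\]
The added terms have disjoint supports, gradients of norm at most $C\theta$, and Hessians of norm at most $C/C_3$. For large $C_3$, the Hessian of $\varphi^1_s$ therefore has eigenvalues in $[1/2,B+2]$. Choose $C_2$ large, and then $\lambda=1/(Cd)$, so that every share lies in $[0,1/d]$ on $\U$. The function $\varphi_s^1$ depends on the covariates only through the sorted list. So Assumptions \ref{a:ex}--\ref{a:slope} hold under both hypotheses, with $\kappa_c=\lambda/2$ and $w_c=C\lambda$.

If $c$ is isolated, then $\nabla\varphi_s^1(X_c\beta_1)=Av_c+a_c=\nabla\varphi_s^0(X_c\beta_0)$. Otherwise the two gradients differ by $a_c$. Since $v_c$ has a bounded density on $\R^B$, a cell fails to be isolated with probability at most $C\min\{1,m\theta^B\}$. Shifting the density $\chi^2$ by $t$ costs at most $t^2\int(\chi')^2=\pi^2t^2/4$ in squared Hellinger distance. Conditioning on $X$, the squared Hellinger distance between the two laws of the data is thus at most
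\[
CN\theta^2\min\{1,m\theta^B\}.
\]
Since $Nr^2\min\{1,mr^B\}=1$, taking $\theta$ to be a small multiple of $r$ proves the bound.

It remains to obtain random utility models. If $B=1$, each share is an increasing function of its own utility, with values in $[0,1/d]$. It is generated on $\U$ by a mass $1/d$ of consumers who consider only that alternative and the outside option, with suitably distributed thresholds.

If $m=2$, we use a different $\varphi_s^1$. Number the two cells by the order of their covariates. If they are not isolated, keep $\varphi_s^1=\varphi_s^0$. Otherwise, put $x=v_1-v_2$, $y=a_1-a_2$ and
\[
E=\frac{yx^\top+xy^\top}{\|x\|^2}-\frac{(x\cdot y)\,xx^\top}{\|x\|^4},\qquad
\varphi_s^1(v)=\varphi_s^0(v)+a_1\cdot v+\tfrac12(v-v_1)^\top E(v-v_1).
\]
Since $Ex=y$, we again have $\nabla\varphi_s^1(v_c)=Av_c+a_c$ for $c=1,2$. Also $\|E\|\le3\|y\|/\|x\|\le1/(2B)$ for large $C_3$. So the argument above is unchanged.

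Under either hypothesis, demand in a cell is now affine, with a symmetric slope matrix that has negative off-diagonal entries and positive row sums. With $v_0=0$, the share of $j$ is therefore a constant plus $\lambda\sum_{l\ne j}\omega_{jl}(v_j-v_l)$, where $l$ runs over $\{0,\dots,B\}$ and the weights $\omega_{jl}=\omega_{lj}$ lie in $[1/2,3/2]$. Let $U=14\sqrt B$, which exceeds every utility difference on $\U$. For each $\{j,l\}$, take a mass $2U\lambda\omega_{jl}$ of consumers who consider only $j$ and $l$, with $\epsilon_j-\epsilon_l$ uniform on $[-U,U]$. They contribute $\lambda\omega_{jl}(U+v_j-v_l)$ to the share of $j$. The remaining constant is nonnegative if $C_2$ is large, and is supplied by consumers who consider only $j$. The total mass in a market is at most one if $\lambda d$ is a small enough constant, and all other consumers take the outside option. \qed

\section{Proofs of the Propositions}

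{\bf Proof of Proposition \ref{p:half}.} Let $x$ be a generic covariate vector, and put $\nu=\E[xe^{x\beta}]/\E[e^{x\beta}]-\E x$. Then $\nu\cdot\beta>0$, because $x\beta$ is not constant. By the law of large numbers, $\sum_jp_j^{(i)}X_j^{(i')}$ converges in probability to $\E x+\nu$ if $i'=i$, and to $\E x$ otherwise. So the left side of \eqref{cm} converges to $-L\,\nu\cdot\gamma$, uniformly in $\gamma\in\mathbb S$. There are finitely many cycles. \qed

{\bf Proof of Proposition \ref{p:hat}.} We adapt the checksum strategy known from hat-guessing puzzles. In each market, draw independent $\xi_j$ uniform on $[-7,7]$ and an independent $S$ uniform on $\{0,\dots,M-1\}$. Let $I_j=1$ if $u_j>\xi_j$, and $I_j=0$ otherwise. Put
\[
p_j(u)=\frac1{(M+1)d}\Big[M+\frac{u_j-\xi_j}{14}-\Big(\Big(S-\sum_{l\ne j}I_l\Big)\bmod M\Big)\Big].
\]
The last term does not depend on $u_j$, so the stated bounds and slope hold. The variable $S'=(S-\sum_lI_l)\bmod M$ is uniform and independent of the covariates and the $\xi_j$. If $S'\ne M-1$, the bracket equals
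\[
M-S'+\Big(\frac{u_j-\xi_j}{14}-I_j\Big).
\]
Given the covariates, the terms in parentheses are i.i.d.\ uniform on $[-1,0]$, whatever the value of $\beta$. So, conditionally on an event of probability $(1-1/M)^n\ge1-n/M$, the law of the data does not depend on $\beta$. \qed

\end{document}
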